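# A short proof of distributed approximation for *k*-service assignment

Claude

*Autonomous unpublished manuscript*

**Abstract** In the $k$-Service Assignment problem ($k$-SA), a client $c$ yields its profit only if its full demand is placed on each of $\kappa(c)\le k$ adjacent capacitated servers. Halldórsson, Köhler and Rawitz proved that, for every constant $\gamma>0$, an expected approximation ratio of $(1+\gamma)\cdot4k(k+1)$ is attainable in $O(k^2\gamma^{-2}\log^3 n)$ CONGEST rounds with high probability. They assume that the profit-to-demand ratios lie between known polynomial bounds, and that servers know the demands and profits of their neighbors. Under the same assumptions we give a short, self-contained proof of a stronger statement: for constant $\gamma\in(0,1]$, an expected ratio of $(1+\gamma)(6k+2)$ is attainable in $O(k\gamma^{-2}\log^2 n)$ rounds. Clients make greedy choices concurrently, with geometrically growing probabilities, and a one-paragraph argument shows that concurrency spoils few of these choices. Repeating the procedure also recovers their two distributed results for instances with restricted demands, with the original ratios and running time.

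## 1 Introduction

An instance of the $k$-Service Assignment problem ($k$-SA) is a bipartite network of clients and servers. To earn the profit $p(c)$ of a client $c$, one must reserve its demand $d(c)$ on each of $\kappa(c)\le k$ adjacent servers. No server $s$ may hold more than its capacity $cap(s)$, and the total profit is to be maximized. The instance is *$r$-restricted* if $d(c)\le r\cdot cap(s)$ on every edge. The problem arises in the placement of backups and, for $k=1$, in cell selection.

For $r$-restricted 1-SA, Amzallag et al. [2] analyzed a greedy algorithm that scans the clients by *cost-effectiveness* $p(c)/d(c)$, and Patt-Shamir et al. [14] made it distributed. Halldórsson, Köhler and Rawitz [8] treated general $k$ and unrestricted demands. Their main theorem [8, Theorem 16] gives, for every constant $\gamma>0$, a CONGEST algorithm with expected ratio $(1+\gamma)\cdot4k(k+1)$ that ends within $O(k^2\gamma^{-2}\log^3n)$ rounds with high probability. It assumes that cost-effectiveness lies between known polynomial bounds and that servers know the demands and profits of their neighbors.

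Most of the work in [8] goes into running the greedy algorithm in parallel. Clients are grouped by cost-effectiveness and again by demand. For each group, servers are split into copies and Luby's algorithm [10] is simulated on an implicit graph with $n^{O(k)}$ vertices. Since there may be too many groups, they are run in a staggered fashion and cut off once only unprofitable clients remain. Finally, feasibility is restored by sampling in a conflict graph.

**Our results** Under the assumptions of [8], and for constant $\gamma\in(0,1]$, we obtain the expected ratio $(1+\gamma)(6k+2)$ with an algorithm that always ends within $O(k\gamma^{-2}\log^2n)$ rounds (Theorem 6). Since $6k+2\le4k(k+1)$ for all $k\ge1$, this implies their main theorem. The proof needs no grouping by demand, server copies, independent set routine or conflict graph, and it invokes no outside result.

The main idea is to let conflicts happen. Clients of equal cost-effectiveness act concurrently, each with a probability that grows geometrically in time. A given choice of servers can be spoiled by concurrency in only one step, namely the step in which the other clients make it unavailable. Up to a negligible term, that step has a small probability compared with the steps before it. So we can discard all spoiled choices. This argument does not look at the demands. The better ratio comes from deciding availability by a sum of server prices, after which each overloaded server simply keeps its last client.

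Repeating the procedure also gives the other two distributed results of [8], which concern $r$-restricted instances (Corollary 8). As in [8], nodes need not know $k$ or $r$.

**Related work** We take the greedy order and the grouping by cost-effectiveness from [2, 8, 14], and Lemma 1 is a price version of the charging argument in [8]. Accepting a request when its value exceeds a sum of prices is standard in online and streaming algorithms [5, 15]. Evicting items in favor of one that is worth twice as much appears in [7].

Geometrically growing activation probabilities were used by Afek et al. [1] to compute independent sets. Miller et al. [11] use exponentially distributed starting times to make near ties unlikely, and Lemma 5 is in the same spirit. Chekuri and Quanrud [6] parallelize greedy algorithms by pruning random samples at a small expected loss, as we do.

When every client has a fixed set of servers, centralized $O(k)$-approximations are known [3, 13], and Pan and Goemans [12] analyze the greedy order under resource augmentation. Distributed algorithms are known for this case with unit demands [9], and for the related problem of minimizing the maximum load [4]. We know of no earlier distributed $O(k)$-approximation for $k$-SA, and of no simplification of the proof in [8].

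**Paper organization** Section 2 fixes the notation and the model. Section 3 analyzes the greedy rule, and Sect. 4 makes it distributed. The proof of the main theorem is complete at the end of Sect. 4.2.

## 2 Preliminaries

### 2.1 Problem definition

The network is a bipartite graph $G=(C,S,E)$, and $N(v)$ is the neighborhood of a node $v$. Demands, profits and capacities are positive. A *star* is a pair $(c,A)$ with $c\in C$, $A\subseteq N(c)$ and $|A|=\kappa(c)$. Its profit is $p(c)$. An *assignment* is a set $X$ of stars of distinct clients, and we say that it *serves* these clients. Let $X(s)$ be the set of clients whose star in $X$ contains the server $s$.

Functions are extended to sets by summation. The *load* of $s$ is $d(X(s))$, and $s$ is *overloaded* if its load exceeds $cap(s)$. An assignment is *feasible* if it overloads no server. The largest profit of a feasible assignment is denoted by $\mathrm{OPT}$.

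### 2.2 Definitions, notation, and assumptions

Write $\rho(c)=p(c)/d(c)$. Our two assumptions are those of [8, Sect. 2.2].

- **(A1)** All nodes know bounds $\rho_{\min}\ge n^{-O(1)}$ and $\rho_{\max}\le n^{O(1)}$ between which every $\rho(c)$ lies.
- **(A2)** Every server knows the demands and profits of its neighbors.

Section 4.4 covers the alternative to (A2) that is considered in [8].

We first delete the edges with $d(c)>cap(s)$, and then the clients with fewer than $\kappa(c)$ neighbors. Afterwards $p(c)\le\mathrm{OPT}$ for every client, and we may take $k=\max_c\kappa(c)$.

Fix a constant $\gamma\in(0,1]$; larger values are covered by $\gamma=1$. Let $\varepsilon=\gamma/10$. The number of nodes is $n$, so $k+1\le n$. We assume $n\ge3/\varepsilon$. In a smaller network, which has constant size, the nodes use $\lceil3/\varepsilon\rceil$ in place of $n$.

### 2.3 Execution model

We work in the synchronous CONGEST model [16]. Nodes have distinct identifiers and private random bits, and they know $n$. In one round, $O(\log n)$ bits may be sent over each edge. An event holds *with high probability* if it fails with probability at most $n^{-b}$, for an arbitrary fixed $b$.

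## 3 Centralized greedy algorithm

This section isolates two properties of a greedy assignment. The first guarantees profit, and the second controls the loads.

Fix a parameter $\alpha\in(0,1]$; the main theorem uses $\alpha=1/3$. The *fee* $f(c,s)$ of a client $c$ at a server $s$ is $p(c)/(\alpha\cdot cap(s))$, rounded up to a multiple of $\eta=\varepsilon\rho_{\min}/n^2$. The rounding only serves to keep messages short. The *price* of $s$ under an assignment $X$ is $y_X(s)=\sum_{c\in X(s)}f(c,s)$. Thus

$$\frac{p(X(s))}{\alpha\cdot cap(s)}\;\le\;y_X(s)\;\le\;\frac{p(X(s))}{\alpha\cdot cap(s)}+\frac{\varepsilon\rho_{\min}}{n}.\tag{1}$$

A star $(c,A)$ is *open* under $X$ if $y_X(A)<\rho(c)$. The centralized algorithm scans the clients by non-increasing $\rho$ and gives each an open star if it has one. Its output has both of the following properties.

- An assignment $X$ is *maximal* if $y_X(A)\ge(1-\varepsilon)\rho(c)$ for every star $(c,A)$ whose client is not served by $X$.
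- An assignment $Y$ is *greedy* if its stars are listed by non-increasing $\rho$ and each is open under the stars before it. We write $Y_c$ for the set of stars before that of $c$.

**Lemma 1** *If $X$ is maximal, then $(1-2\varepsilon)\,\mathrm{OPT}\le(1+k/\alpha)\,p(X)$.*

*Proof* Let $X^*$ be an optimal feasible assignment. Consider $(c,A)\in X^*$ such that $X$ does not serve $c$. By maximality and (1),

$$(1-2\varepsilon)\rho(c)\le\sum_{s\in A}\frac{p(X(s))}{\alpha\cdot cap(s)}.$$

Multiply by $d(c)$ and sum over these stars. The right-hand sides add up to at most

$$\sum_{s\in S}\frac{d(X^*(s))}{cap(s)}\cdot\frac{p(X(s))}{\alpha}\le\frac1\alpha\sum_{s\in S}p(X(s))\le\frac k\alpha\,p(X).$$

The remaining stars of $X^*$ have total profit at most $p(X)$. □

**Lemma 2** *If $Y$ is greedy and $c\in Y(s)$, then $d(Y_c(s))<\alpha\cdot cap(s)$.*

*Proof* The order of $Y$, inequality (1) and the openness of the star of $c$ give, in turn,

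$$\rho(c)\,d(Y_c(s))\le p(Y_c(s))\le\alpha\cdot cap(s)\,y_{Y_c}(s)<\alpha\cdot cap(s)\,\rho(c).\qquad\square$$

To *prune* a greedy assignment $Y$, every server that is overloaded by $Y$ rejects all its clients except the last one. The stars of all rejected clients are then deleted.

**Lemma 3** *Let $\alpha=1/3$. Pruning a greedy assignment $Y$ leaves a feasible assignment of profit at least $p(Y)/2$.*

*Proof* Feasibility is clear, since a single client fits on any adjacent server. Let $s$ be overloaded and let $c$ be its last client. Lemma 2 gives $d(c)>\frac23cap(s)$. By (1), the profit rejected by $s$ is

$$p(Y_c(s))\le\tfrac13cap(s)\,y_{Y_c}(s)\le\tfrac12d(c)\,y_{Y_c}(s).$$

Charge this amount to $c$. A client $c$ with star $(c,A)\in Y$ is charged at most $\frac12d(c)\,y_{Y_c}(A)<\frac12d(c)\rho(c)=\frac12p(c)$ in total. □

## 4 Distributed greedy algorithm

The distributed algorithm builds a maximal assignment $X$ and a greedy assignment $Y\subseteq X$ of almost the same expected profit. We apply Lemma 1 to $X$ and Lemma 3 to $Y$.

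### 4.1 Client classification

Round each profit up so that $\rho(c)=\rho_{\min}(1+\varepsilon)^\ell$ for the least possible integer $\ell\ge0$. This costs a factor of at most $1+\varepsilon$ in the approximation ratio. From now on $p$, $\rho$ and $\mathrm{OPT}$ refer to the rounded profits. Clients with the same $\rho$ form a *class*. By (A1) there are $O(\varepsilon^{-1}\log n)$ classes.

### 4.2 Distributed implementation

A class is handled by a *race* (Algorithm 1). Its input is an assignment $B$, a set $D$ of clients of one class that $B$ does not serve, and a parameter $\delta\in(0,1]$. Time is divided into steps, and each client of $D$ has an arbitrary predetermined starting step. From then on it makes one *attempt* per step until it finishes. All attempts of a step are simultaneous and use the prices from the beginning of that step.

---

**Alg. 1** **Race**$(B,D,\delta)$. Initially $X=\emptyset$. Attempt $j=0,1,2,\dots$ of client $c\in D$:

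1. Let $q_j=n^{-\kappa(c)-3}(1+\delta)^j$.
2. Let $m$ be the number of stars of $c$ that are open under $B\cup X$. If $m=0$, finish.
3. With probability $\min\{1,mq_j\}$, add one of these stars, chosen uniformly, to $X$ and finish.

---

A star $\sigma\in X$ is *punctual* if, at the end of the step in which it is added, it is open under $(B\cup X)\setminus\{\sigma\}$. Otherwise it is *late*. Late stars stay in $X$ for the rest of the race. The race returns $X$ and the set $Y$ of its punctual stars.

**Observation 4**

*(a) Every client makes $O(k\delta^{-1}\log n)$ attempts.*

*(b) At the end, a client of $D$ that is not served by $X$ has no open star under $B\cup X$.*

*(c) If $B$ is greedy and serves no client of smaller cost-effectiveness than those in $D$, then $B\cup Y$ is greedy.*

*Proof* A client finishes at the latest when $q_j\ge1$, which gives (a). Prices never fall during a race, which gives (b). For (c), append the stars of $Y$ to $B$ in the order of their steps, breaking ties by identifier. By punctuality, each is open under a superset of its predecessors. □

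The next lemma is the core of the proof.

**Lemma 5** *For every star $\sigma$ of a client $c\in D$,*

$$\Pr[\sigma\in X]\le(1+\delta)\Pr[\sigma\in Y]+n^{-\kappa(c)-3}.$$

*Proof* Fix the random bits of all clients other than $c$, and consider the *passive run*, in which $c$ never adds a star. The other clients behave in the real run exactly as in the passive run, up to and including the step in which $c$ adds a star. Since prices never fall, there is at most one attempt $\tau$ of $c$ such that, in the passive run, $\sigma$ is open at the beginning of its step and not at the end. The star $\sigma$ is late only if it is added in attempt $\tau$. If it is added earlier, it is punctual.

Let $R_j$ be the probability that $c$ makes attempt $j$, so that $R_0\ge R_1\ge\cdots$. If $\tau$ does not exist or $R_\tau=0$, then $\sigma$ is never late and we are done. Otherwise $mq_j<1$ in every attempt $j<\tau$, so $\sigma$ is added in that attempt with probability exactly $R_jq_j$. Since $q_\tau=q_0+\delta\sum_{j<\tau}q_j$, we get

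$$\Pr[\sigma\text{ is late}]\le R_\tau q_\tau\le q_0+\delta\sum_{j<\tau}R_jq_j=q_0+\delta\Pr[\sigma\in Y].$$

Add $\Pr[\sigma\in Y]$ to both sides and average over the fixed bits. □

A client $c$ has at most $n^{\kappa(c)}$ stars, so the additive terms of all stars in the network sum to at most $n^{-2}$. Hence, for any weights $w(\sigma)\in[0,w_{\max}]$,

$$\mathbb E[w(X)]\le(1+\delta)\,\mathbb E[w(Y)]+w_{\max}/n^2.\tag{2}$$

Algorithm 2 runs one race per class.

---

**Alg. 2** **Dist-Greedy**, with $\alpha=1/3$

1. $B\leftarrow\emptyset$
2. **for** each class $D$, by decreasing $\rho$: run **Race**$(B,D,\varepsilon)$ and add its punctual stars to $B$
3. Prune $B$ and output the result

---

A step takes $O(1)$ rounds. Each server sends each neighbor $c$ its price, leaving out the fee of $c$, and clients announce their choices. The updated prices tell a client whether its star is punctual. Prices are multiples of $\eta$, and a price above $2\rho_{\max}$ can be reported as infinite, so $O(\log n)$ bits suffice. Open stars can be counted and sampled locally in polynomial time by the usual subset-sum dynamic program.

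If $k$ is known, the races can follow a fixed timetable. To avoid using $k$, let each client tell its servers when it is through with a race, and whether its star is punctual. A server gives the go-ahead for a race once all its neighbors are through with all earlier races, and at that moment it drops the late stars of those races. A client starts when it has the go-ahead from all its servers. Thus later races do not affect a race, and its starting steps are determined by the earlier ones. So Lemma 5 applies conditionally on the earlier races. Once these have ended, the race ends within $O(k\delta^{-1}\log n)$ further rounds.

Pruning takes $O(1)$ more rounds, as each server knows the order of its own clients. It changes only the output and not the prices.

**Theorem 6** *Assume (A1) and (A2), and let $\gamma\in(0,1]$ be a constant. Algorithm **Dist-Greedy** always ends within $O(k\gamma^{-2}\log^2n)$ rounds and outputs a feasible assignment. Its expected profit is at least the optimum divided by $(1+\gamma)(6k+2)$, and hence at least the optimum divided by $(1+\gamma)\cdot4k(k+1)$.*

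*Proof* There are $O(\varepsilon^{-1}\log n)$ races, each adding $O(k\varepsilon^{-1}\log n)$ rounds.

Let $X$ be the set of all stars added in the races, $Y$ the set of punctual ones, and $Z$ the output. By Observation 4, $X$ is maximal and $Y$ is greedy. By Lemma 3, $Z$ is feasible and $p(Y)\le2p(Z)$. Each client takes part in one race, so Lemma 5, and with it (2), holds for these sets $X$ and $Y$. Apply Lemma 1, and then (2) with $w=p\le\mathrm{OPT}$:

$$(1-2\varepsilon)\,\mathrm{OPT}\le(3k+1)\,\mathbb E[p(X)]\le(1+\varepsilon)(6k+2)\,\mathbb E[p(Z)]+\frac{3k+1}{n^2}\,\mathrm{OPT}.$$

The last coefficient is at most $3/n\le\varepsilon$. Including the rounding of the profits, the ratio is at most $6k+2$ times $(1+\varepsilon)^2/(1-3\varepsilon)\le1+10\varepsilon=1+\gamma$. Finally, $4k(k+1)-(6k+2)=2(2k+1)(k-1)\ge0$. □

### 4.3 Guarantees for every execution

The ratios in [8, Corollaries 14 and 15] hold for every output and not only in expectation. To recover them, we repeat the races until the greedy assignment $B$ is itself maximal.

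Call a star $(c,A)$ *active* if $B$ does not serve $c$ and $y_B(A)<(1-\varepsilon)\rho(c)$. As $B$ only grows, an inactive star stays inactive. Algorithm **Repeated-Greedy** starts with $B=\emptyset$ and treats the classes by decreasing $\rho$. While the set $D$ of clients of the current class that have an active star is nonempty, it runs **Race**$(B,D,1)$ and adds the punctual stars to $B$.

The races are scheduled by go-aheads as before, and each go-ahead carries the price $y_B(s)$. An unserved client waits for the next race of its class, and quits for good if these prices leave it no active star. The final $B$ is greedy by Observation 4(c), and maximal because no star is active.

**Lemma 7** *With high probability, every class takes $O(k\varepsilon^{-1}\log n)$ races.*

*Proof* Fix a class, with cost-effectiveness $\rho$. Let $X_i$ and $Y_i$ be the outputs of its $i$th race, both empty if there is no such race. For a node $v$ and a star $\sigma=(c,A)$, define

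$$w_v(\sigma)=\begin{cases}1&\text{if }v=c,\\ \min\{1,f(c,v)/\rho\}&\text{if }v\in A,\\ 0&\text{otherwise.}\end{cases}$$

Let $W_{v,i}=w_v(Y_i)$, and let $\mu_{v,i}$ be its expectation conditioned on all earlier races.

We always have $\sum_iW_{v,i}\le2$. Indeed, a client is served at most once. At a server, the last star of the class is open under its predecessors, so their fees there sum to less than $\rho$. Since $e^{-x}\le1-x/3$ on $[0,2]$, the conditional expectation of $e^{-W_{v,i}}$ is at most $e^{-\mu_{v,i}/3}$. By induction, for every $T$,

$$\mathbb E\Big[\exp\sum_{i\le T}\big(\mu_{v,i}/3-W_{v,i}\big)\Big]\le1.$$

Let $M=6+3(b+2)\ln n$ and fix an integer $T>3(k+1)M/\varepsilon$ with $T=O(k\varepsilon^{-1}\log n)$. By Markov's inequality and a union bound, with probability at least $1-n^{-b}$ we have $\sum_{i\le T}\mu_{v,i}\le M$ for all nodes $v$ and all nonempty classes. Assume this event.

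Suppose that a star $(c,A)$ of the class is active before race $i$. Put $U=A\cup\{c\}$ and $w=\sum_{v\in U}w_v$, so that $w\le k+1\le n$. By Observation 4(b), either $X_i$ serves $c$ or $y_{X_i}(A)>\varepsilon\rho$. In both cases $w(X_i)\ge\varepsilon$. Then (2) gives $\varepsilon\le2\sum_{v\in U}\mu_{v,i}+1/n$, and so $\sum_{v\in U}\mu_{v,i}\ge\varepsilon/3$.

A star that is active before race $T$ is active before each of the races $1,\dots,T$. This would give $T\varepsilon/3\le(k+1)M$, contrary to the choice of $T$. □

**Corollary 8** *Assume (A1) and (A2), and let $\gamma\in(0,1]$ be a constant. There are distributed algorithms that end within $O(k^2\gamma^{-2}\log^3n)$ rounds with high probability and whose output is always*

*(i) feasible and $(1+\gamma)\frac{k+1-r}{1-r}$-approximate, on $r$-restricted instances with $r<1$;*

*(ii) $(1+\gamma)(k+1)$-approximate with loads at most $(1+r)\,cap(s)$, on $r$-restricted instances;*

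*(iii) feasible and $(1+\gamma)(6k+2)$-approximate, on all instances.*

*Proof* Run **Repeated-Greedy**. By Lemma 7, with high probability there are $O(k\varepsilon^{-2}\log^2n)$ races, each adding $O(k\log n)$ rounds. By Lemma 1 and the rounding of the profits, the ratio of $B$ is at most $\frac{1+\varepsilon}{1-2\varepsilon}(1+k/\alpha)\le(1+\gamma)(1+k/\alpha)$. Lemma 2, applied to the last client of each server, bounds the loads by $(\alpha+r)\,cap(s)$. Take $\alpha=1-r$ for (i) and $\alpha=1$ for (ii). For (iii), take $\alpha=1/3$ and prune. □

As in [8], part (i) does not need $r$ to be known. Each server $s$ can use its own value $\alpha(s)=1-\max_{c\in N(s)}d(c)/cap(s)\ge1-r$. The upper bound in (1), and hence Lemma 1, still holds with $\alpha=1-r$. Lemma 2 holds with $\alpha(s)$.

### 4.4 Modification

In place of (A2), the authors of [8] also consider the assumption that all nodes know the largest profit $p_{\max}$. Our results hold in this setting too. Here we take the instance to satisfy the conventions $d(c)\le cap(s)$ and $|N(c)|\ge\kappa(c)$ from the outset, as is done implicitly in [8], and for Corollary 8(i) the servers are given $r$.

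Clients with $p(c)<p_{\max}/n^2$ drop out, which loses at most $\varepsilon\,\mathrm{OPT}$. By (A1), the remaining demands lie in a known interval whose endpoints have ratio $n^{O(1)}$. Each client rounds its demand up to a power of $1+\varepsilon$, and we divide $\rho_{\min}$ by $1+\varepsilon$. The client can then send its rounded demand and the resulting class in $O(\log n)$ bits. We run the algorithms on these values.

True loads are at most the rounded ones, and the last client of a server contributes only its true demand. Hence all load bounds persist. In the proof of Lemma 1 we now have $d(X^*(s))\le(1+\varepsilon)\,cap(s)$. The ratios therefore grow by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$, which is absorbed by running the algorithms with $\gamma/2$ in place of $\gamma$.
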